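# Smooth mappings and Lipschitz summands preserving weak regularity in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the chain rule and the sum rule hold for Jourani's weakly regular functions in Asplund spaces. Composition with a strictly differentiable mapping preserves the weak regularity of all Lipschitz functions if and only if the derivative is compact or has range of finite codimension. Addition of a locally Lipschitz function $g$ preserves weak regularity if and only if $g$ is weakly regular and its subdifferential has a weak-star Kadec–Klee type property away from its flat points. The positive parts hold for lower semicontinuous functions, under the usual qualification conditions in the case of compositions. The counterexamples are Lipschitz and weakly regular at every point. In particular, the general sum and chain rules stated by Jourani are false. In an infinite dimensional Hilbert space, adding the distance to a line through the origin preserves weak regularity there, while adding the distance to a two-dimensional subspace may destroy it.

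**Mathematics Subject Classifications (2020):** 49J52, 46B20, 47A53, 46N10.

**Key words:** weak regularity, Mordukhovich regularity, sum rule, chain rule, semi-Fredholm operators, Kadec–Klee property.

## 1 Introduction

Weak regularity was introduced by Jourani [4], with a view to calmness of constraint systems, as a common weakening of convexity, amenability and the prox-regularity of Poliquin and Rockafellar [7]. It asks that the limiting subgradients at a point satisfy the Fréchet subgradient inequality locally uniformly with respect to the subgradient. Jourani proved that in finite dimension this is the same as Mordukhovich regularity, and he separated the two notions by a set in Hilbert space. He also proved that amenable functions are weakly regular in Asplund spaces.

Mordukhovich regularity passes to sums and to smooth compositions under standard qualification and normal compactness conditions [5, Section 3.2.1]. The same two rules are stated for weak regularity in [4], without separate proofs, as Proposition 4.1 and Theorem 8.2. The second would extend the theorem on amenable functions from convex to weakly regular outer functions. We show that both statements fail, even for Lipschitz data, and we answer two questions.

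- *Which strictly differentiable mappings preserve the weak regularity of all Lipschitz functions under composition?* Exactly those whose derivative is compact or has range of finite codimension (Theorem 5.1).
- *Which locally Lipschitz functions preserve weak regularity under addition?* Exactly the weakly regular ones whose subdifferential has property (P) of Definition 6.1 (Theorem 6.1). In a reflexive space, (P) says that a weakly convergent sequence of subgradients converges in norm, unless the subdifferential coincides near the limit with a hyperplane, a half-space or the whole space.

It follows that the sum rule fails in every infinite dimensional Asplund space, with one summand convex. It also follows that a Gâteaux smooth norm on a reflexive space preserves weak regularity at the origin under addition if and only if it is Fréchet smooth.

The closest earlier construction is Example 2 of [4], which draws on Treiman [9] and Colombo and Goncharov [2]. From it we take the idea of placing different bad directions at different scales. Related regularity notions for sets and multifunctions appear in Zheng and Ng [11] and in Gfrerer and Kruger [3]. The loss studied here does not occur for indicator functions (Remark 1). Our condition for sums concerns the splitting of convergent sequences in a Minkowski sum; the splitting of continuous mappings was studied by Repovš and Semenov [8]. Dual Kadec–Klee properties play a comparable role, for convergence of convex sets, in Borwein and Vanderwerff [1]. We know of no earlier answer to either question above.

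Sections 2 and 3 fix the notation and collect the tools. Section 4 turns certain families of convex sets into counterexamples. Compositions are treated in Section 5 and sums in Section 6. Section 7 applies the results to distance functions and norms.

## 2 Notations

The spaces $X$ and $Y$ are real Asplund spaces. We write $B(x,r)$ for a closed ball, $B^*$ for the closed unit ball of a dual space, and $d(\cdot,S)$ for the distance to $S$. Interiors and limits refer to the norm topology unless otherwise indicated. For $K\subset X^*$, the set $\overline{\rm co}^*K$ is the weak-star closed convex hull of $K$, and
$$\sigma_K(x)=\sup_{u\in K}\langle u,x\rangle\qquad(x\in X).$$
A sequence is *$\eta$-separated* if its terms are at mutual distances at least $\eta$. It is *separated* if this holds for some $\eta>0$. A sequence in a Banach space with no convergent subsequence has a separated subsequence. A point $p\in L\subset X^*$ is a *point of continuity* of $L$ if it has relative weak-star neighbourhoods in $L$ of arbitrarily small diameter.

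## 3 Tools from nonsmooth analysis

We use three standard properties of Asplund spaces (see [5, 6]). Continuous convex functions are Fréchet differentiable on a dense set. Bounded sequences in the dual have weak-star convergent subsequences. Separable subspaces have separable duals, so bounded sequences in the space have weakly Cauchy subsequences.

As in [4], $\partial_Ff$, $\partial f$ and $\partial^\infty f$ denote the Fréchet, limiting and singular subdifferentials. Thus $\partial f(x_0)$ consists of the weak-star limits of sequences $u_n\in\partial_Ff(x_n)$ with $x_n\to x_0$ and $f(x_n)\to f(x_0)$. The set $\partial^\infty f(x_0)$ consists of the weak-star limits of $\lambda_nu_n$ for such $u_n$ and $\lambda_n\to0^+$. Functions are always finite at the reference point. The following facts are in [5].

If $g$ is locally Lipschitz at $x_0$, then $\partial g(x_0)$ is nonempty and bounded, and for every lower semicontinuous $f$,
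$$\partial(f+g)(x_0)\subset\partial f(x_0)+\partial g(x_0).\tag{1}$$
Adding a function with strict derivative zero at $x_0$ does not change $\partial f(x_0)$.

Let $F:X\to Y$ be strictly differentiable at $x_0$, and put $A=\nabla F(x_0)$ and $y_0=F(x_0)$. Suppose that $f$ is lower semicontinuous on $Y$ and that
$$\partial^\infty f(y_0)\cap\ker A^*=\{0\},\qquad {\rm epi}f\text{ is normally sequentially compact at }(y_0,f(y_0)).\tag{2}$$
The second condition means that weak-star null sequences of Fréchet normals to ${\rm epi}f$, at points tending to $(y_0,f(y_0))$, are norm null. Then
$$\partial(f\circ F)(x_0)\subset A^*\partial f(y_0).\tag{3}$$
Locally Lipschitz functions always satisfy (2).

Call $W\subset X^*$ *uniform* for $f$ at $x_0$ if for each $\varepsilon>0$ there is $\delta>0$ with
$$f(x)-f(x_0)\ge\langle w,x-x_0\rangle-\varepsilon\|x-x_0\|\qquad\forall w\in W,\ \forall x\in B(x_0,\delta).$$
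By [4, Theorem 4.1], the following is equivalent to Jourani's definition.

**Definition 3.1** *The function $f$ is weakly regular (WR) at $x_0$ if for each $u\in\partial f(x_0)$ there is $s>0$ such that $\partial f(x_0)\cap B(u,s)$ is uniform for $f$ at $x_0$.*

In this case $\partial f(x_0)=\partial_Ff(x_0)$, that is, $f$ is Mordukhovich regular at $x_0$. Hence $\partial f(x_0)$ is convex and weak-star sequentially closed. The definition of a uniform set gives the following rules.

**(U1)** Finite unions and weak-star closures of uniform sets are uniform. Totally bounded subsets of $\partial_Ff(x_0)$ are uniform.

**(U2)** If $W$ is bounded and uniform for $f$ at $F(x_0)$, and $W'$ is uniform for $g$ at $x_0$, then $A^*W+W'$ is uniform for $f\circ F+g$ at $x_0$.

**Lemma 3.1** *If $g$ is locally Lipschitz and WR at $x_0$, then $L=\partial g(x_0)$ is weak-star compact.*

**Proof.** The set $L$ is nonempty, bounded, convex and norm closed. Let $w$ lie in its weak-star closure. On a segment going from a point of $L$ to $w$, let $v$ be the last point of $L$. Choose $s>0$ with $L\cap B(v,s)$ uniform. For small $t>0$ this set contains $v+t(L-v)$. By (U1), $v+t(w-v)\in\partial_Fg(x_0)=L$. Hence $w=v$. $\diamondsuit$

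**Lemma 3.2** *Let $F$ and $A$ be as above. Let $f$ be WR at $F(x_0)$ and $g$ be WR at $x_0$, with subdifferentials $K$ and $L$ at these points, and let $w\in X^*$. Suppose that every sequence $(u_n,v_n)\in K\times L$ with $A^*u_n+v_n\to w$ has a convergent subsequence. Then $(A^*K+L)\cap B(w,s)$ is uniform for $f\circ F+g$ at $x_0$, for some $s>0$.*

**Proof.** The set $\{(u,v)\in K\times L:A^*u+v=w\}$ is compact. Cover it by finitely many products $U_i\times V_i$ of open balls, with $K\cap U_i$ uniform for $f$ and $L\cap V_i$ uniform for $g$. By the hypothesis, for small $s$ these products cover all $(u,v)\in K\times L$ with $\|A^*u+v-w\|\le s$. Apply (U2) and (U1). $\diamondsuit$

## 4 Loss of weak regularity: a general construction

Our counterexamples behave, at the $n$-th of a sequence of scales, like the support function of a convex set $K_n$. We first list what is required of these sets.

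**Definition 4.1** *Let $A:X\to Y$ be bounded and linear, and let $L\subset X^*$ be nonempty, convex and weak-star compact. An obstruction for $(A,L)$ at $w\in X^*$ consists of nonempty weak-star compact convex sets $K_n\subset K\subset Y^*$ and points $w_n\in A^*K+L$ such that:*

*(O1) for each $u\in K$ there is $s>0$ with $K\cap B(u,s)\subset K_n$ for all but finitely many $n$;*

*(O2) for each $s>0$ there is $c>0$ such that, for infinitely many $n$,*
$$\|w_n-w\|\le s\quad\text{and}\quad d(w_n,A^*K_n+L)\ge c.$$

Since $A^*K+L$ is closed, it contains $w$. The existence of an obstruction is invariant under translations and positive dilations of $L$.

**Example 1** Let $A:\ell_2\to\ell_2\times\ell_2$ be given by $Ax=(x,0)$, and let $L=\{0\}$. Let $(s_n)$ take each of the values $1,\frac12,\frac13,\dots$ infinitely often. With $(e_n)$ the usual basis, put
$$K=\overline{\rm co}^*\{(s_ne_n,e_n):n\ge1\},\qquad K_n=\{u\in K:\langle u,(0,e_n)\rangle\le\tfrac12\}.$$
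Then (O1) holds with $s=\frac14$. The point $w_n=s_ne_n$ is at distance at least $s_n/2$ from $A^*K_n$, so we have an obstruction at $0$.

**Theorem 4.1** *Let $F:X\to Y$ be strictly differentiable at $x_0$, and let $g$ be locally Lipschitz and WR at $x_0$. Suppose that $(\nabla F(x_0),\partial g(x_0))$ has an obstruction. Then there is a Lipschitz function $f:Y\to\mathbb R$, WR at every point, such that $f\circ F+g$ is not WR at $x_0$.*

**Proof.** Assume $x_0=0$, $F(0)=0$ and $g(0)=0$, and write $A=\nabla F(0)$, $L=\partial g(0)$. Put $\varepsilon_n=\frac12d(w_n,A^*K_n+L)$. Discarding the indices with $\varepsilon_n=0$ does not affect (O1) or (O2).

*Step 1: the scales.* The convex function $\sigma_{K_n}\circ A+\varepsilon_n\|\cdot\|$ has subdifferential $A^*K_n+\varepsilon_nB^*$ at $0$. By (1), $w_n$ is not a Fréchet subgradient at $0$ of its sum with $g$. So there are arbitrarily small $x_n\ne0$ with
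$$\sigma_{K_n}(Ax_n)+g(x_n)<\langle w_n,x_n\rangle-\varepsilon_n\|x_n\|.\tag{4}$$
Choose such points inductively, together with numbers $t_n>0$, so that
$$\|x_n\|\le1/n,\qquad t_{n+1}\le\exp(-n)\,t_n,\qquad\|Ax_n\|\in\{0,t_n\}.$$

*Step 2: the function.* Fix a $\mathcal C^1$ function $\chi$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, with $0\le\chi'\le2$. Define a locally finite $\mathcal C^1$ partition of unity $(\theta_n)$ on $]0,\infty[$ as follows. On $[t_1,\infty[$ let $\theta_1=1$. On $[t_{n+1},t_n]$ let
$$\theta_n(t)=\chi\Big(\frac{\log(t/t_{n+1})}{\log(t_n/t_{n+1})}\Big),\qquad\theta_{n+1}(t)=1-\theta_n(t).$$
All values not specified are zero. Let $R=\sup_{u\in K}\|u\|$ and
$$\omega(t)=R\int_0^t\tau\sum_n|\theta_n'(\tau)|\,d\tau.$$
Then $0\le\omega'\le4R/n$ on $[t_{n+1},t_n]$, and $\omega'=0$ on $[t_1,\infty[$. Thus $\omega'(t)\to0$ and $\omega(t)=o(t)$ as $t\to0^+$. Set $f(0)=0$ and
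$$f(y)=\sum_n\theta_n(\|y\|)\,\sigma_{K_n}(y)+\omega(\|y\|)\qquad(y\ne0).$$

*Step 3: regularity away from $0$.* Let $\|y_0\|=t>0$, and put
$$\kappa=\sum_n\theta_n'(t)\sigma_{K_n}(y_0)+\omega'(t),\qquad\phi(y)=\sum_n\theta_n(t)\sigma_{K_n}(y)+\kappa\|y\|.$$
We have $0\le\kappa\le2\omega'(t)$, so $\phi$ is convex. Near $y_0$, the difference $f-\phi$ is a $\mathcal C^1$ function of the norm and of finitely many $\sigma_{K_n}$. The gradient of this $\mathcal C^1$ function vanishes at the point corresponding to $y_0$. Hence $f-\phi$ has strict derivative zero at $y_0$, and
$$\partial f(y_0)=\partial\phi(y_0)\subset K+2\omega'(t)B^*.\tag{5}$$
By the convexity of $\phi$, the whole set $\partial f(y_0)$ is uniform for $f$ at $y_0$. Also, $f$ is $(9R+1)$-Lipschitz near $y_0$. Being continuous at $0$, it is Lipschitz on $Y$.

*Step 4: regularity at $0$.* Let $u\in K$ and take $s$ from (O1). For all sufficiently small $y$,
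$$f(y)\ge\langle u',y\rangle\qquad\forall u'\in K\cap B(u,s).$$
So $K\cap B(u,s)$ is uniform, and $K\subset\partial_Ff(0)$. Conversely, $f(y)\le\sigma_K(y)+o(\|y\|)$ gives $\partial_Ff(0)\subset K$. With (5), this yields $\partial f(0)=K$. Thus $f$ is WR at $0$.

*Step 5: the loss of regularity.* By (U2), $w$ and all the $w_n$ belong to $\partial_F(f\circ F+g)(0)$. Since $f$ is Lipschitz and $\theta_n(t_n)=1$,
$$f(F(x_n))=f(Ax_n)+o(\|x_n\|)=\sigma_{K_n}(Ax_n)+o(\|x_n\|).$$
By (4) and (O2), the set $\{w_n:\|w_n-w\|\le s\}$ is not uniform for $f\circ F+g$ at $0$, whatever $s>0$. $\diamondsuit$

The next lemma extends Example 1 to general spaces. It will serve for both compositions and sums.

**Lemma 4.1** *Let $A$ and $L$ be as in Definition 4.1. Let $(b_j)$ be bounded and separated in $Y^*$, let $v_j\in L$, and let $(x_k)$ be weakly Cauchy in $X$ with $(Ax_k)$ separated. Suppose that*

*i) $A^*b_j+v_j\to0$;*

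*ii) $\lim_k\langle b_j,Ax_k\rangle=0$ for each $j$, and $\lim_j\langle b_j,Ax_k\rangle=0$ for each $k$;*

*iii) $\lim_j\limsup_k\,[\sigma_L(x_k)-\langle v_j,x_k\rangle]=0$.*

*Then $(A,L)$ has an obstruction at $0$.*

**Proof.** Let $(b_j)$ be $\eta$-separated and $(Ax_k)$ be $\delta$-separated. Put $C=4/\delta$, and let $\zeta\in Y^{**}$ be the weak-star limit of $(Ax_k)$.

If $E\subset Y^{**}$ is a finite dimensional subspace, then $d(Ax_k,E)\ge\delta/3$ for large $k$. Otherwise $E$ would contain a bounded separated sequence. Now $Y^{**}/E$ is the dual of the annihilator of $E$ in $Y^*$. So for each large $k$ there is $a\in Y^*$ annihilating $E$, with $\|a\|\le C$ and $\langle a,Ax_k\rangle=1$.

Fix a sequence $(s_n)$ in $]0,\eta/(4C)]$ with infimum $0$, each value of which is taken infinitely often. We choose increasing indices $j(n)$, $k(n)$ and functionals $a_n$ by induction, writing $h_n=x_{k(n)}$. First take $j(n)$ so large that the upper limit in iii) is less than $1/n$ and
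$$\|A^*b_{j(n)}+v_{j(n)}\|\le s_n,\qquad|\langle b_{j(n)},Ah_m\rangle|\le s_m/8\quad(m<n).$$
Then take $k(n)$ so large that
$$\sigma_L(h_n)-\langle v_{j(n)},h_n\rangle<1/n,$$
$$|\langle b_{j(m)},Ah_n\rangle|\le s_n/8\quad(m\le n),\qquad s_m|\langle a_m,Ah_n\rangle|\le s_n/8\quad(m<n),$$
and that there is $a_n$ annihilating $\zeta,Ah_1,\dots,Ah_{n-1}$ with $\|a_n\|\le C$ and $\langle a_n,Ah_n\rangle=1$. The conditions involving $a_m$ can be met because $\langle\zeta,a_m\rangle=0$.

The points $u_n=b_{j(n)}+s_na_n$ are bounded and $\eta/2$-separated, and
$$\langle u_n-u_m,Ah_n\rangle\ge s_n/2\qquad(m\ne n).\tag{6}$$
Let $K=\overline{\rm co}^*\{u_n:n\ge1\}$, let $\Delta$ be its diameter, and put $\tau=\eta/(16\Delta)\le\frac18$. Define
$$K_n=\{u\in K:\langle u_n-u,Ah_n\rangle\ge\tau s_n\},\qquad w_n=A^*u_n+v_{j(n)}.$$
The sets $K_n$ are nonempty by (6).

Every $u\in K$ has the form $(1-t)u_n+tu'$ with $t\in[0,1]$ and $u'\in\overline{\rm co}^*\{u_m:m\ne n\}$. If $u\notin K_n$, then (6) gives $t<2\tau$. Hence $K\setminus K_n\subset B(u_n,\eta/8)$. A ball of radius $\eta/10$ meets at most one of the sets $K\setminus K_n$, which proves (O1).

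Finally, $\|w_n\|\le(1+C\|A\|)s_n$, and
$$\langle w_n-w',h_n\rangle\ge\tau s_n-1/n\qquad\forall w'\in A^*K_n+L.$$
Since $(h_n)$ is bounded, the choice of $(s_n)$ gives (O2). $\diamondsuit$

## 5 Weak regularity under composition

**Theorem 5.1** *Let $F:X\to Y$ be strictly differentiable at $x_0$, and put $A=\nabla F(x_0)$. The following are equivalent:*

*i) $f\circ F$ is WR at $x_0$ for every lower semicontinuous $f:Y\to\mathbb R\cup\{+\infty\}$ which is WR at $F(x_0)$ and satisfies (2);*

*ii) $f\circ F$ is WR at $x_0$ for every Lipschitz $f:Y\to\mathbb R$ which is WR at every point;*

*iii) $A$ is compact, or $A(X)$ has finite codimension in $Y$.*

**Proof.** *i) $\Rightarrow$ ii).* Lipschitz functions satisfy (2).

*ii) $\Rightarrow$ iii).* Suppose that iii) fails. As $A$ is not compact, it maps some weakly Cauchy sequence to a separated sequence. Taking successive differences, we obtain a weakly null sequence $(x_k)$ with $\inf_k\|Ax_k\|>0$. After passing to a subsequence, $(Ax_k)$ is separated.

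The operator $A^*$ is not bounded below on any closed subspace of finite codimension. Otherwise it would have finite dimensional kernel and closed range, and $A(X)$ would have finite codimension by the closed range theorem. We can therefore choose inductively unit vectors $b_j\in Y^*$ and $\xi_j\in Y^{**}$ with
$$\|A^*b_j\|<1/j,\qquad\langle\xi_i,b_j\rangle=0\quad(i<j),\qquad\langle\xi_j,b_j\rangle=1.$$
The sequence $(b_j)$ is $1$-separated. Lemma 4.1 applies with $L=\{0\}$ and $v_j=0$. Theorem 4.1, with $g=0$, then contradicts ii).

*iii) $\Rightarrow$ i).* Put $K=\partial f(F(x_0))$. We first check, by the argument of [4, Lemma 8.1], that
$$\{u\in K:\|A^*u\|\le r\}\ \text{ is bounded for every }r>0.\tag{7}$$
If not, take $u_n$ in this set with $\|u_n\|\to\infty$ and $u_n/\|u_n\|$ weak-star convergent to some $u$. Then $u\in\partial^\infty f(F(x_0))\cap\ker A^*$, so $u=0$. The Fréchet normals $(u_n,-1)/\|u_n\|$ to ${\rm epi}f$ are then weak-star null but not norm null, contrary to (2).

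If $A$ is compact, so is $A^*$. By (7), bounded subsets of $A^*K\subset\partial_F(f\circ F)(x_0)$ are totally bounded, hence uniform. The conclusion follows from (3).

If $A(X)$ has finite codimension, it is closed, and $A^*$ is bounded below on a closed complement of its finite dimensional kernel. So a bounded sequence $(u_n)$ with $(A^*u_n)$ convergent has a convergent subsequence. This is the classical properness of semi-Fredholm operators [10]. Now use (7), Lemma 3.2 with $g=0$, and (3). $\diamondsuit$

Taking for $F$ an inclusion map gives the following.

**Corollary 5.1** *Let $M$ be a closed subspace of $Y$. Restriction to $M$ preserves the weak regularity at $0$ of all Lipschitz functions on $Y$ if and only if $M$ has finite dimension or finite codimension.*

**Remark 1** Suppose that $f$ satisfies (2) and that *every bounded* subset of $\partial f(F(x_0))$ is uniform. By (7), (U2) and (3), every bounded subset of $\partial(f\circ F)(x_0)$ is then uniform, whatever $A$. This covers convex $f$, so Theorem 8.1 of [4] on amenable functions is unaffected. It covers WR indicator functions, by homogeneity of the normal cone. By [4, Theorem 7.1], it also covers locally Lipschitz functions with weakly submonotone subdifferential. Thus the counterexamples in Theorem 5.1 cannot be taken from any of these classes.

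## 6 Weak regularity under addition

For sums, the answer depends on the shape of the subdifferential of the summand.

**Definition 6.1** *Let $L\subset X^*$ be convex and weak-star compact.*

*1) A point $v\in L$ is flat if there are $x\in X$, $r>0$ and an interval $I\subset\mathbb R$, possibly a single point, such that*
$$L\cap B(v,r)=\{p\in B(v,r):\langle p,x\rangle\in I\}.$$

*2) A sequence $(v_j)$ in $L$ with weak-star limit $v$ is tangential if either ${\rm int}\,L=\emptyset$, or some nonzero $\xi\in X^{**}$ attains its maximum over $L$ at $v$ and satisfies $\langle\xi,v_j-v\rangle\to0$.*

*3) The set $L$ has property (P) if every tangential sequence whose limit is not flat converges in norm.*

Interior points are flat, and norm compact convex sets have (P).

**Theorem 6.1** *Let $g$ be locally Lipschitz at $x_0\in X$. The following are equivalent:*

*i) $f+g$ is WR at $x_0$ for every lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ which is WR at $x_0$;*

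*ii) $f+g$ is WR at $x_0$ for every Lipschitz $f:X\to\mathbb R$ which is WR at every point;*

*iii) $g$ is WR at $x_0$ and $\partial g(x_0)$ has property (P).*

We need two lemmas. The first is a variant of the Brøndsted–Rockafellar theorem, obtained by Šmulyan's argument (see [6] for these classical tools).

**Lemma 6.1** *Let $L\subset X^*$ be convex and weak-star compact. Let $p_0\in L$, $h\in X$ and $\lambda>0$ satisfy $\sigma_L(h)-\langle p_0,h\rangle<\lambda^2$, and let $Z$ be a finite set of unit vectors of $X$. Then there are a point of continuity $p$ of $L$ and $\bar h\in B(h,2\lambda)$ such that*
$$\langle p,\bar h\rangle=\sigma_L(\bar h),\qquad|\langle p-p_0,z\rangle|\le\lambda\quad\forall z\in Z.$$

**Proof.** Let $Q$ be the convex hull of $\{0\}\cup Z\cup(-Z)$, and put
$$q(p')=\max_{z\in Q}\langle p'-p_0,z\rangle,\qquad\psi(x)=\max_{p'\in L}\,[\langle p',x\rangle-\lambda q(p')].$$
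The function $\psi$ is convex and Lipschitz. Choose $h'\in B(h,\lambda)$ at which it is Fréchet differentiable and for which $\sigma_L(h')-\langle p_0,h'\rangle<\lambda^2$. Put $p=\nabla\psi(h')$.

Suppose that $p'\in L$ attains the maximum defining $\psi(h')$ up to $\varepsilon\ge0$. Then $\langle p',x\rangle\le\psi(h'+x)-\psi(h')+\varepsilon$ for all $x$. Hence $\|p'-p\|\le(o(t)+\varepsilon)/t$ for $t>0$, where $o(t)$ does not depend on $p'$. So $p$ is the unique maximizer, and near-maximizers are close to $p$ in norm. The maximized function is weak-star continuous, so $p$ is a point of continuity of $L$.

Comparison with $p_0$ gives $\lambda q(p)\le\langle p-p_0,h'\rangle<\lambda^2$. By the minimax theorem on $L\times Q$, there is $z\in Q$ such that $p$ maximizes $p'\mapsto\langle p',h'\rangle-\lambda\langle p'-p_0,z\rangle$ over $L$. Take $\bar h=h'-\lambda z$. $\diamondsuit$

**Lemma 6.2** *Let $L\subset B^*$ be convex and weak-star compact, and let $(v_m)$ be an $\eta$-separated weak-star null sequence in $L$. Suppose that $0$ is not a flat point of $L$, and that $\sigma_L(x)=0$ for some unit vector $x\in X$. Then $({\rm Id},L)$ has an obstruction at $0$.*

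**Proof.** Let $H=\{p\in X^*:\langle p,x\rangle=0\}$, and fix $e\in X^*$ with $\|e\|=\langle e,x\rangle=1$.

*Step 1: the set $H\setminus L$ contains points of arbitrarily small norm.* Suppose instead that $L$ contains a neighbourhood of $0$ in $H$. If $L\subset H$, then $0$ is flat with $I=\{0\}$. Otherwise take $\bar p\in L$ with $\langle\bar p,x\rangle<0$. Every small $p$ with $\langle p,x\rangle\le0$ can be written as $t\bar p+(1-t)p'$, where $t=\langle p,x\rangle/\langle\bar p,x\rangle\ge0$ and $p'\in H$ are small. Hence $p\in L$, and $0$ is flat with $I=]-\infty,0]$. Both cases contradict the hypothesis.

*Step 2: a sequence of support points.* We construct points of continuity $p_k$ of $L$, vectors $x_k\in X$, functionals $w_k\in X^*$ and numbers $r_k>0$. With the notation $u_k=w_k-p_k$ and $c_k=\langle u_k,x_k\rangle$, they will satisfy
$$\langle p_k,x_k\rangle=\sigma_L(x_k),\quad c_k>0,\quad\|w_k\|\le\tfrac1k,\quad r_k\le\tfrac1k,\quad\langle u_k,x\rangle+r_k<0,\tag{8}$$
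$$\|p_j-p_k\|\ge\eta/4,\qquad\langle u_j,x_k\rangle+r_j\|x_k\|\le c_k/2\qquad(j\ne k).\tag{9}$$

Suppose that the objects with indices $j<k$ have been chosen. Take $\lambda>0$ with
$$\lambda\le\frac1{28k},\qquad\lambda\le\frac\eta{12},\qquad31\lambda\|x_j\|\le\frac{c_j}2\quad(j<k).$$
By Step 1 there is $b\in H\setminus L$ with $\|b\|<\lambda^2$. Weak-star separation gives $h_0\in X$ with $0\le\sigma_L(h_0)<\langle b,h_0\rangle$. Normalize $h_0$ so that its restriction to $H$ has norm one. Then $\sigma_L(h_0)<\lambda^2$, and there is $a\in H$ with $\|a\|=\langle a,h_0\rangle=1$.

Put $h=h_0+\mu x$, where $\mu\ge\|h_0\|+2$. By the last inequality in (8), we can take $\mu$ so large that
$$\langle u_j,z\rangle+r_j\|z\|\le0\qquad\forall z\in B(h,2),\ \forall j<k.\tag{10}$$
We have $\sigma_L(h)\le\sigma_L(h_0)<\lambda^2$. So for large $m$,
$$\sigma_L(h)-\langle v_m,h\rangle<\lambda^2,\qquad|\langle v_m,x_j\rangle|\le\lambda\|x_j\|,\qquad\|v_m-p_j\|>\eta/3\qquad(j<k).$$
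Apply Lemma 6.1 with $p_0=v_m$. For each $j<k$, include in $Z$ the vector $x_j/\|x_j\|$ and a unit vector at which $v_m-p_j$ exceeds $\eta/3$. We get a point of continuity $p_k$ and $x_k\in B(h,2\lambda)$ with $\langle p_k,x_k\rangle=\sigma_L(x_k)$ and
$$\|p_k-p_j\|\ge\eta/4,\qquad|\langle p_k,x_j\rangle|\le2\lambda\|x_j\|\qquad(j<k).$$
Moreover $\|x_k\|\le2\mu$ and $\langle a,x_k\rangle\ge\frac12$. Since $0\in L\subset B^*$,
$$0\le\langle p_k,x_k\rangle\le3\lambda+\mu\langle p_k,x\rangle\le3\lambda.$$
In particular $\langle p_k,x\rangle\ge-3\lambda/\mu$. Now set
$$w_k=24\lambda a-\frac{4\lambda}\mu e,\qquad r_k=\frac\lambda{2\mu}.$$
Then $\|w_k\|\le28\lambda$, $\langle u_k,x\rangle\le-\lambda/\mu$ and $c_k\ge12\lambda-8\lambda-3\lambda>0$. This gives (8). For $j<k$,
$$\langle u_k,x_j\rangle+r_k\|x_j\|\le31\lambda\|x_j\|\le c_j/2.$$
Together with (10) at $z=x_k$, this gives (9) for all indices up to $k$.

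*Step 3: the sets.* As $p_k$ is a point of continuity, there are a finite dimensional subspace $E_k\subset X$ containing $x_k$ and a number $\rho_k>0$ such that
$$p\in L,\quad d(p-p_k,E_k^\perp)\le\rho_k\quad\Longrightarrow\quad\|p-p_k\|\le r_k/12.\tag{11}$$
Put
$$C_k=u_k+(E_k^\perp\cap r_kB^*),\qquad K=\overline{\rm co}^*\bigcup_kC_k,$$
and let $\Delta$ be the diameter of $K$. The functional $\langle\cdot,x_k\rangle$ equals $c_k$ on $C_k$. By (9), it is at most $c_k/2$ on $\overline{\rm co}^*\bigcup_{j\ne k}C_j$. Since $K$ is the convex hull of these two weak-star compact convex sets,
$$0\le d(u,C_k)\le\frac{2\Delta}{c_k}\langle u_k-u,x_k\rangle\qquad\forall u\in K.\tag{12}$$

The space $X$ is infinite dimensional and Asplund, so it contains a weakly null sequence $(z_n)$ of unit vectors. We have $\liminf_nd(z_n,E_k)\ge\frac12$. Indeed, suppose that $\|z_n-z_n'\|\le\rho$ along a subsequence, with $z_n'\in E_k$. We may assume $z'_n\to z'$. Weak lower semicontinuity of the norm gives $\|z'\|\le\rho$, and so $1\le2\rho$.

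Consequently, for all $n$ beyond some $n_k$ there is $a_{k,n}\in E_k^\perp\cap r_kB^*$ with $\langle a_{k,n},z_n\rangle\ge r_k/3$. For these pairs $(k,n)$, and with $\mu_k=2k\Delta^2/c_k$, define
$$K_{k,n}=\{u\in K:\langle u-u_k,\mu_kx_k+z_n\rangle\le r_k/6\},\qquad w_{k,n}=w_k+a_{k,n}.$$
The set $K_{k,n}$ contains $u_k$, and $w_{k,n}=(u_k+a_{k,n})+p_k\in K+L$. We enumerate the pairs in a single sequence.

*Step 4: proof of (O1).* Let $u'\in K\setminus K_{k,n}$. By (12), $\langle u'-u_k,x_k\rangle\le0$. Hence $\langle u'-u_k,z_n\rangle>r_k/6$ and $\mu_k\langle u_k-u',x_k\rangle\le\Delta$. The second inequality and (12) give $d(u',C_k)\le1/k$. Using (8), we obtain
$$\|u'+p_k\|\le3/k,\qquad\langle u'-u_k,z_n\rangle>r_k/6.\tag{13}$$

Fix $u\in K$. The $p_k$ are $\eta/4$-separated, so $B(u,\eta/16)$ meets $B(-p_k,3/k)$ for only finitely many $k$. Choose $s\in\,]0,\eta/16]$ with $s\le r_k/12$ for each of these $k$. For each of them, $\langle u-u_k,z_n\rangle\le r_k/12$ when $n$ is large. By (13), $K\cap B(u,s)\subset K_{k,n}$ for all but finitely many pairs.

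*Step 5: proof of (O2).* Since $\|w_{k,n}\|\le2/k$, it is enough to show that
$$\liminf_nd(w_{k,n},K_{k,n}+L)>0\qquad\text{for every }k.$$
If this fails for some $k$, then along a subsequence there are $u_n'\in K_{k,n}$ and $p_n'\in L$ with
$$(u_n'-u_k)+(p_n'-p_k)-a_{k,n}\to0.\tag{14}$$
At $x_k$, the first two terms are nonpositive and the third vanishes. Hence $\langle u_n'-u_k,x_k\rangle\to0$, and $d(u_n',C_k)\to0$ by (12). Now (14) gives $d(p_n'-p_k,E_k^\perp)\to0$. By (11), $\|p_n'-p_k\|\le r_k/12$ for large $n$. Evaluating (14) at $z_n$, we get
$$\liminf_n\langle u_n'-u_k,\mu_kx_k+z_n\rangle\ge\frac{r_k}3-\frac{r_k}{12}>\frac{r_k}6.$$
This contradicts $u_n'\in K_{k,n}$. $\diamondsuit$

**Proof of Theorem 6.1.** Put $L=\partial g(x_0)$. The implication *i) $\Rightarrow$ ii)* is immediate.

*ii) $\Rightarrow$ iii).* The choice $f=0$ shows that $g$ is WR at $x_0$. So $L$ is convex, and it is weak-star compact by Lemma 3.1. Suppose that (P) fails. By Theorem 4.1, it suffices to find an obstruction for $({\rm Id},L)$. After translating, dilating and passing to a subsequence, we may assume that $L\subset B^*$, that $0$ is not flat, and that $(v_j)$ is a separated tangential sequence with weak-star limit $0$.

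If $\sigma_L(x)=0$ for some $x\ne0$, Lemma 6.2 applies. Assume that there is no such $x$. We claim that there is a bounded sequence $(x_k)$ in $X$ with
$$\liminf_k\|x_k\|>0,\qquad\sigma_L(x_k)\to0,\qquad\gamma_j:=\lim_k\langle v_j,x_k\rangle\text{ exists},\qquad\gamma_j\to0.\tag{15}$$

Suppose first that ${\rm int}\,L=\emptyset$. The point $p=\sum_{j\ge1}2^{-j-1}v_j$ belongs to $L$ and is a limit of points outside $L$. Separating these points from $L$ gives unit vectors $x_k\in X$ with
$$\sigma_L(x_k)-\langle p,x_k\rangle=\tfrac12\sigma_L(x_k)+\sum_j2^{-j-1}[\sigma_L(x_k)-\langle v_j,x_k\rangle]\to0.$$
All the terms on the right are nonnegative, so (15) holds with $\gamma_j=0$.

Suppose next that there is $p\in{\rm int}\,L$. Take $\xi$ as in Definition 6.1, normalized by $\langle\xi,p\rangle=-1$. The set $D=\{x\in X:\sigma_{L-p}(x)\le1\}$ is bounded and convex, and its polar is $L-p$. Since $\xi\le1$ on $L-p$, the bipolar theorem places $\xi$ in the weak-star closure of $D$ in $X^{**}$. Choose $x_k\in D$ whose values at $p,v_1,\dots,v_k$ are within $1/k$ of those of $\xi$. Then
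$$0\le\sigma_L(x_k)\le1+\langle p,x_k\rangle\to0,\qquad\gamma_j=\langle\xi,v_j\rangle\to0.$$
This proves the claim.

A norm cluster point of $(x_k)$ would be a nonzero $x$ with $\sigma_L(x)=0$. We may therefore assume that $(x_k)$ is separated and weakly Cauchy, with weak-star limit $\zeta\in X^{**}$. Note that $\langle\zeta,v_j\rangle=\gamma_j$. If $\zeta\ne0$, choose $e\in X^*$ with $\langle\zeta,e\rangle=1$, and otherwise put $e=0$. The functionals $b_j=\gamma_je-v_j$ are weak-star null, they annihilate $\zeta$, and $b_j+v_j\to0$. They are separated once finitely many are removed. By (15), Lemma 4.1 applies with $A={\rm Id}$ and gives the obstruction.

*iii) $\Rightarrow$ i).* Put $K=\partial f(x_0)$. By (1), it suffices to show that every $w\in K+L$ has a neighbourhood in $K+L$ which is uniform for $f+g$.

Suppose first that $w=u+v$, where $u\in K$ and $v$ is a flat point of $L$. We show that each $w'\in K+L$ near $w$ can be written as $u'+v'$ with $(u',v')\in K\times L$ tending to $(u,v)$ as $w'\to w$. The conclusion then follows from (U2) and the weak regularity of $f$ and $g$.

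Translate $K$ and $L$ so that $u=v=0$, and take $x$ and $I$ as in Definition 6.1. Put $t=\langle w',x\rangle$. If $t=0$, or if $\langle\cdot,x\rangle$ takes a value with the sign of $t$ on $L$, then $t\in I$ and $w'\in L$ as soon as $w'$ is small. In that case take $u'=0$ and $v'=w'$. Otherwise $\langle\cdot,x\rangle$ has the sign of $t$ at some $\bar u\in K$, which we fix once for each sign. Take $u'=t\bar u/\langle\bar u,x\rangle$ and $v'=w'-u'$. For small $w'$ we have $u'\in K$, and $v'\in L$ because $\langle v',x\rangle=0$.

Suppose now that $w$ has no such decomposition. We verify the hypothesis of Lemma 3.2. Let $u_n\in K$ and $v_n\in L$ satisfy $u_n+v_n\to w$. Along a subsequence, $(v_n)$ has a weak-star limit $v\in L$. Then $w-v\in K$, because $K$ is weak-star sequentially closed. So $v$ is not flat.

This subsequence is tangential. Indeed, if ${\rm int}\,L\neq\emptyset$, the convex set $w-K$ misses ${\rm int}\,L$, whose points are flat. Some nonzero $\xi\in X^{**}$ therefore satisfies $\sup_L\xi\le\inf_{w-K}\xi$. Both sides equal $\langle\xi,v\rangle$, and
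$$\langle\xi,v\rangle\ge\langle\xi,v_n\rangle=\langle\xi,w-u_n\rangle+o(1)\ge\langle\xi,v\rangle+o(1).$$
By (P), $v_n\to v$ in norm, and hence $u_n\to w-v$ in norm. Lemma 3.2 completes the proof. $\diamondsuit$

## 7 Distance functions and norms

Call $g$ *admissible* if it satisfies the conditions of Theorem 6.1 at $x_0=0$. Continuous convex functions are WR, so for them admissibility is just property (P) of $\partial g(0)$.

**Corollary 7.1** *Let $X$ be reflexive, and let $g$ be locally Lipschitz and WR at $0$. Then $g$ is admissible if and only if every sequence in $\partial g(0)$ which converges weakly to a point that is not flat converges in norm.*

**Proof.** A point that is not flat lies on the boundary. If the interior is nonempty, such a point has a nonzero supporting functional. So all the sequences in question are tangential. $\diamondsuit$

**Corollary 7.2** *Let $M$ be a closed subspace of $X$.*

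*i) If $\dim M\ge2$, then $d(\cdot,M)$ is admissible if and only if $M$ has finite codimension.*

*ii) If $X$ is a Hilbert space and $\dim M\le1$, then $d(\cdot,M)$ is admissible.*

*In particular, every infinite dimensional Asplund space carries a Lipschitz function which is WR at every point and a continuous seminorm whose sum is not WR at $0$.*

**Proof.** The subdifferential of $d(\cdot,M)$ at $0$ is $L=B^*\cap M^\perp$. If $\dim M\ge2$, this set has empty interior and no flat points. Since $L$ is weak-star sequentially compact, (P) is then equivalent to norm compactness of $L$. This proves i).

In ii), the points of $L$ of norm less than one are flat. A sequence in the unit ball of a Hilbert space which converges weakly to a unit vector converges in norm, so (P) holds.

For the last assertion, take $\dim M=2$. $\diamondsuit$

**Corollary 7.3** *Let $X$ be reflexive, with a norm that is Gâteaux differentiable away from $0$. Then the norm is admissible if and only if it is Fréchet differentiable away from $0$.*

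**Proof.** We may assume $\dim X\ge2$. The ball $B^*$ is strictly convex, so no unit vector is a flat point of it. By Corollary 7.1, the norm is admissible exactly when every sequence in $B^*$ converging weakly to a unit vector converges in norm. By reflexivity and Gâteaux differentiability, these are precisely the sequences in $B^*$ with $\langle v_j,x\rangle\to1$ for some unit vector $x$. Their norm convergence is Šmulyan's criterion for Fréchet differentiability. $\diamondsuit$

**Example 2** The supremum norm is admissible on $c_0$. Indeed, a sequence in the unit ball of $\ell_1$ which converges coordinatewise to a unit vector converges in norm.

The supremum norm is not admissible on the isomorphic space $c$ of convergent sequences. There the coordinate functionals converge weak-star, but not in norm, to the limit functional. The constant sequence $(1,1,\dots)$ shows that they form a tangential sequence. Their limit is not flat, since it is normed by the two independent vectors $(1,1,1,\dots)$ and $(0,1,1,\dots)$.
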